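# Reinforcement Learning with Perturbed Rewards: The Sample Complexity for Every Confusion Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent often sees its rewards only after they have passed through a confusion matrix $\mathbf C$. For invertible $\mathbf C$, Wang, Liu, and Li bounded the resulting increase in sample complexity by a factor of order $\det(\mathbf C)^{-2}$. In their sampling model, we determine the minimax sample complexity up to absolute constants for **every** confusion matrix, including singular and rectangular ones. With $S$ states, $A$ actions and failure probability $\delta$, it is $\Theta(SA\log(SA/\delta)/\eta^*)$. Here $\eta^*$ is defined by one explicit inequality between pairs of reward distributions that are hard to tell apart. The upper and lower bounds hold at the same accuracy $\epsilon$, so they give the exact threshold below which learning is impossible and the growth of the cost near it. For invertible matrices, the determinant factor is replaced by an additive variance term. In general, however, the costs of learning the rewards and learning the transitions do not add: the joint problem can be harder than both by a factor of the horizon. The results extend to confusion matrices that are unknown and vary across state-action pairs.

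## 1 Introduction

The reward that an agent records is rarely the reward that its designer intended. The channel between the two can lose information in several ways:

- *Flipped rewards.* A sensor or annotator reports the wrong level with some probability.
- *Merged rewards.* A coarse instrument gives the same reading for different levels, so the confusion matrix has no inverse.
- *Uncertain noise.* The error rates are only roughly known and may change from state to state.

Wang, Liu, and Li (2020) modeled flipped rewards with an invertible confusion matrix $\mathbf C$ and replaced each observed reward by an unbiased surrogate. Write $H=1/(1-\gamma)$ for the effective horizon. Their main quantitative result (their Theorem 2) states that phased $Q$-learning with $T$ phases finds an $\epsilon$-optimal policy after

$$O\!\left(\frac{SA\,T\,H^2}{\epsilon^2\det(\mathbf C)^2}\log\frac{SAT}{\delta}\right)\tag{1}$$

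calls to a generative model. Taking $T$ of order $H\log(H/\epsilon)$ makes the truncation error at most $\epsilon$. No lower bound accompanies (1). The determinant can also be exponentially small in the number of reward levels under mild noise, and it vanishes when two levels are merged.

In this paper we replace (1) by matching upper and lower bounds. Our contributions are the following.

(1) For every confusion matrix, we prove that the sample complexity is $\Theta(SA\log(SA/\delta)/\eta^*)$ (Theorems 1 and 2). The constants depend neither on the matrix nor on its size, and no constant is lost in $\epsilon$. The last point matters, because an arbitrarily small change in $\epsilon$ can make the complexity infinite.

(2) When an unbiased surrogate with variance at most $\sigma^2$ exists, the bound is $O(SA(H^3+H^2\sigma^2)\epsilon^{-2}\log(SA/\delta))$. For invertible $\mathbf C$ we have $\sigma^2\le\det(\mathbf C)^{-2}$, so this improves (1) for every such matrix.

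(3) We show that reward noise and transition noise interact. In one example, either source alone costs $O(H^3/\epsilon^2)$ samples per pair, while the two together cost $\Theta(H^4/\epsilon^2)$, omitting the common logarithm. In another, our algorithm beats by an unbounded factor the guarantee obtained by combining an optimal reward estimator with an optimal planner.

### 1.1 Related Work

**RL with Noisy Rewards.** Everitt et al. (2017) proved impossibility results for unrestricted reward corruption. Wang, Liu, and Li (2020) brought the unbiased correction of Natarajan et al. (2013) to RL, and Chen, Zhu, and Perrault (2025) developed practical methods for unknown confusion matrices. Maity and Mitra (2025) give rates for $Q$-learning under Huber contamination. For policy evaluation with additive reward noise, Pananjady and Wainwright (2021) obtain separate reward and transition terms. We know of no earlier matching bounds for a general confusion matrix.

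**Sample Complexity with a Generative Model.** With known rewards, the rate $SAH^3/\epsilon^2$ was established up to logarithms by Azar, Munos, and Kappen (2013), Sidford et al. (2018), Agarwal, Kakade, and Yang (2020), and Li et al. (2020). The sharpest result is due to Zurek and Chen (2026), who prove $\Theta(SAH^3\epsilon^{-2}\log(SA/\delta))$ for nonadaptive sampling. Our formula reduces to this rate when $\mathbf C=\mathbf I$. Our planning analysis uses the absorbing-state construction of Agarwal, Kakade, and Yang, together with the monotone residual argument of Zurek and Chen. We apply both to an exponential backup from risk-sensitive control (Howard and Matheson 1972; Mortensen and Talebi 2025).

**Estimation from Indirect Data.** Donoho and Liu (1991) characterized the estimation of a linear functional by a Hellinger modulus, using estimators built from tests. Juditsky and Nemirovski (2009, 2020) gave finite-sample versions for convex sets and their unions. We borrow their max–min rule for unions, as well as the minimax construction of tests between convex sets (Le Cam 1973; Goldenshluger, Juditsky, and Nemirovski 2015). Skewed Hellinger divergences govern testing with unequal error probabilities (Pensia, Jog, and Loh 2024). The estimators above control one worst-case error. We need an error that varies with the unknown mean, and Lemma 2 provides it without an extra logarithm.

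## 2 Problem Formulation and Preliminaries

### 2.1 The Noise-Free Setting

A Markov decision process (MDP) has $S$ states, $A$ actions, transition distributions $K_{sa}$, mean rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Let $V^\pi$ and $V^*$ be the value of a policy $\pi$ and the optimal value. Let $\pi^*$ be an optimal deterministic stationary policy. We use the normalized quantities

$$v^\pi=V^\pi/H,\qquad v^*=V^*/H,\qquad t=\epsilon/H .$$

A policy is *$\epsilon$-optimal* if $v^\pi\ge v^*-t$ in every state. Throughout the paper,

$$S,A\ge2,\qquad \tfrac12\le\gamma<1,\qquad 0<\epsilon\le \tfrac{H}{10},\qquad 0<\delta\le\tfrac1{100}.$$

Logarithms are natural, and $O,\Omega,\Theta$ hide absolute constants only.

### 2.2 Perturbed Rewards

The true reward takes the distinct levels $\mathbf R=(R_0,\dots,R_{M-1})^\top$, scaled so that the smallest is $0$ and the largest is $1$. The agent sees a reading $\tilde r$ in a finite set $\mathcal Y$. Given level $R_i$, the reading is drawn from row $\mathbf C_i$ of the confusion matrix.

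To treat known and unknown matrices together, we record only which means can occur with which distributions of readings. A *perturbation model* is a set $\mathcal F$ of pairs $(x,P)$, where $x\in[0,1]$ and $P$ is a distribution on $\mathcal Y$. We require that $\mathcal F$ be a union of $J$ compact convex sets and that the means $0$ and $1$ both occur.

| True rewards | Confusion matrix | $\mathcal F$ | $J$ |
|---|---|---|---|
| stochastic | known | $\mathcal F_{\mathbf C}=\{(p^\top\mathbf R,\ p^\top\mathbf C): p\text{ a distribution}\}$ | $1$ |
| stochastic | row $i$ in a compact convex set $\mathcal C_i$ | convex hull of $\bigcup_i\{R_i\}\times\mathcal C_i$ | $1$ |
| determined by $(s,a)$ | row $i$ in a compact convex set $\mathcal C_i$ | $\bigcup_i\{R_i\}\times\mathcal C_i$ | $M$ |

The first row contains the setting of (1). In the other two, the matrix may differ between state-action pairs.

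**Definition 1.** A call to the *generative model* at $(s,a)$ returns a fresh copy of the reading and the next state. These two may be dependent. An MDP is *admissible* if, at every $(s,a)$, the mean reward and the law of the reading form an element of $\mathcal F$. Let $m$ be the smallest number of calls per pair with which some learner, knowing $\mathcal F$, returns an $\epsilon$-optimal deterministic stationary policy with probability at least $1-\delta$ on every admissible MDP. The *sample complexity* is $N^*=SAm$, or $\infty$ if no such $m$ exists.

Phased $Q$-learning also samples all pairs equally. Theorem 2 addresses adaptive sampling and more general output policies as well.

## 3 Optimal Learning with Perturbed Rewards

We first define the quantity $\eta^*$ and construct a reward estimator. We then state the sample complexity bounds and specialize them to known and unknown matrices. All proofs are in the appendices.

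### 3.1 Pessimistic Estimator for the True Reward

Set

$$\alpha=\min\Big\{\frac12,\frac{\log(S/\delta)}{\log A}\Big\},\qquad \rho(P,Q)=\sum_kP_k^{1-\alpha}Q_k^{\alpha},\qquad d(P,Q)=\frac{1-\rho(P,Q)}{\alpha}.$$

If $A\le(S/\delta)^2$, then $d$ is the squared Hellinger distance $h(P,Q)=\sum_k(\sqrt{P_k}-\sqrt{Q_k})^2$. For larger $A$, the skew reflects an asymmetry. The learner must avoid overrating any of the $SA$ actions, but must avoid underrating only the $S$ optimal ones.

**Definition 2.** A pair of means $(x,y)$ with $x\ge y$ is *$\eta$-confusable* if there are $(x,P),(y,Q)\in\mathcal F$ with $d(P,Q)\le\eta$. Its *slack* is $t-(x-y)$. A number $\eta>0$ is *safe* if all $\eta$-confusable pairs have nonnegative slack and any two of them satisfy

$$\big(t-(x-y)\big)\big(t-(x'-y')\big)\ \ge\ H\eta\,(x-x')^2. \tag{2}$$

Let $\eta^*$ be the supremum of the safe numbers, or $0$ if there are none.

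The slack is the accuracy left over after mistaking one reward for another. Condition (2) says that what is left over must pay for misjudging how the agent divides its time between rewards of different heights.

Any positive number below a safe one is safe. The pairs $(0,0)$ and $(1,1)$ show that $\eta^*\le t^2/H$. Let $W(\eta)$ be the largest value of $x-y$ over $\eta$-confusable pairs. Then

$$W(\eta)+\sqrt{H\eta}\le t\quad\Longrightarrow\quad \eta\text{ is safe}. \tag{3}$$

Condition (3) corresponds to adding a worst-case reward error to a worst-case planning error. Section 4 shows that it can be far from necessary.

From a safe $\eta$ we derive a curve that specifies how far each mean may be underestimated.

**Lemma 1.** *Let $\eta$ be safe, and let $(x_0,y_0)$ be an $\eta$-confusable pair of least slack $g_0$. Then $g_0>0$ and $\theta:=H\eta/(2g_0)\le1/5$. The function*

$$\ell(x)=x_0-t+\frac{g_0}{4}-\frac1\theta\log\big(1-\theta(x-x_0)\big),\qquad x\in[0,1],$$

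*has the following properties.*

1. *The function $e^{-\theta\ell}$ is affine, and $5/6\le\ell'\le5/4$.*
2. *$\ell(x)\ge x-t+g_0/4$.*
3. *If $(x,P),(y,Q)\in\mathcal F$ and $d(P,Q)\le\eta$, then $y>\ell(x)$.*

**Lemma 2.** *Let $\eta$ be safe. For every $n$ there is a function $\hat r\in[0,1]$ of $n$ independent readings such that, for all $(x,P)\in\mathcal F$,*

$$P^n(\hat r>x)\le2Je^{-n\eta/20},\qquad P^n\big(\hat r<\ell(x)\big)\le2Je^{-\alpha n\eta/20}.$$

This estimator takes the place of the unbiased surrogate, which need not exist when $\mathbf C$ is singular. It is built from a staircase of tests. Convexity makes their error probabilities decay geometrically, so the number of tests does not enter the bound.

### 3.2 Sample Complexity

For a distribution $K$ on states, let $\mathrm{Ent}_\beta(K,v)=-\beta^{-1}\log\sum_{s'}K(s')e^{-\beta v(s')}$.

> **Algorithm 1: Pessimistic planning with perturbed rewards**
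>
> **Input:** a safe $\eta$ and a sample size $n$.
>
> 1. At each $(s,a)$, make $n$ calls and compute $\hat r(s,a)$ from the readings by Lemma 2.
> 2. At each $(s,a)$, make $n$ more calls and let $\hat K_{sa}$ be the empirical law of the next state.
> 3. With $\theta$ from Lemma 1, define $\hat B_{sa}v=(1-\gamma)\hat r(s,a)+\gamma\,\mathrm{Ent}_{\theta/2}(\hat K_{sa},v)$.
> 4. Solve $\hat v(s)=\max_a\hat B_{sa}\hat v$ and return $\hat\pi(s)\in\arg\max_a\hat B_{sa}\hat v$.

Each $\hat B_{sa}$ is monotone and satisfies $\hat B_{sa}(v+c)=\hat B_{sa}v+\gamma c$ for constants $c$. The operator in Step 4 is therefore a $\gamma$-contraction, and its fixed point lies in $[0,1]^S$. The backup is matched to $\ell$, so that a guarantee on rewards becomes the same guarantee on values.

**Lemma 3.** *Fix $\hat r\in[0,1]^{S\times A}$ with $\hat r\le r$ everywhere and $\hat r(s,\pi^*(s))\ge\ell(r(s,\pi^*(s)))$ for all $s$. For any $L>0$, with probability at least $1-4SAe^{-L}$, Steps 2–4 return a policy with*

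$$v^{\hat\pi}(s)\ge\ell(v^*(s))-\frac{56HL}{n\theta}\qquad\text{for all }s.$$

Our main results are the next two theorems.

**Theorem 1 (Upper Bound).** *Let $\eta$ be safe and $n=\lceil 900\log(SJ/\delta)/(\alpha\eta)\rceil$. On every admissible MDP, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Consequently,*

$$N^*=O\!\left(\Big(1+\frac{\log J}{\log(S/\delta)}\Big)\frac{SA}{\eta^*}\log\frac{SA}{\delta}\right).$$

**Theorem 2 (Lower Bound).** *For every perturbation model, with the convention $1/0=\infty$:*

*(a) $N^*=\Omega\big(SA\log(SA/\delta)/\eta^*\big)$.*

*(b) A learner with the same guarantee that chooses its calls adaptively needs $\Omega(SA/\eta^*)$ calls in expectation on some admissible MDP.*

*Both bounds also hold for learners that return a randomized, time-dependent Markov policy, provided that policy is required to be $\epsilon/4$-optimal.*

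In particular, for every known confusion matrix, and more generally whenever $J\le S/\delta$,

$$\boxed{\,N^*=\Theta\!\left(\frac{SA}{\eta^*}\log\frac{SA}{\delta}\right).}$$

### 3.3 Known and Unknown Confusion Matrices

**Matrices with an unbiased surrogate.** Suppose that $\mathbf Cf=\mathbf R$ has a solution, and let

$$\sigma^2=\min_{f:\ \mathbf Cf=\mathbf R}\ \max_i\sum_k\mathbf C_{ik}(f_k-R_i)^2 .$$

**Corollary 1.** *For the model $\mathcal F_{\mathbf C}$,*

$$N^*=O\!\left(\frac{SA\,(H^3+H^2\sigma^2)}{\epsilon^2}\log\frac{SA}{\delta}\right).$$

*There is $t_0>0$, depending only on $\mathbf C$ and $\mathbf R$, such that this bound is tight up to an absolute constant whenever $\epsilon\le t_0H$. If $\mathbf C$ is invertible, then $\sigma^2\le\det(\mathbf C)^{-2}$.*

Thus the perturbation costs only a constant factor as long as $\sigma^2\le H$.

**Singular matrices.** Write $\mathrm{span}(u)=\max_iu_i-\min_iu_i$.

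**Corollary 2.** *$N^*$ is finite if and only if $\epsilon>\epsilon_0:=HW(0)$. For the model $\mathcal F_{\mathbf C}$, this threshold is $\epsilon_0=H\min_f\mathrm{span}(\mathbf R-\mathbf Cf)$.*

**Unknown matrices.** For deterministic rewards, Wang, Liu, and Li estimate the matrix by majority voting but give no sample bound. Voting requires the correct reading to be the most likely one. We quantify this by a margin $\kappa\in(0,1/2]$.

**Corollary 3.** *Let the reward be determined by $(s,a)$, and let $M\le S/\delta$. Suppose that the confusion matrices are square and are known only to satisfy $\mathbf C_{ii}\ge\mathbf C_{ik}+\kappa$ for $k\ne i$. Then*

$$N^*=\Theta\!\left(SA\Big(\frac{H^3}{\epsilon^2}+\frac1{\kappa^2}\Big)\log\frac{SA}{\delta}\right).$$

The upper bounds in these corollaries use only condition (3). The last example below needs the full condition (2).

## 4 Worked Examples

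The examples use the model $\mathcal F_{\mathbf C}$. The calculations for the last two are in Appendix B.

**Uniform noise.** Let $\mathbf C=(1-\omega)\mathbf I+\frac\omega M\mathbf 1\mathbf 1^\top$ with $0\le\omega<1$. Then $\det(\mathbf C)=(1-\omega)^{M-1}$. The surrogate $\mathbf C^{-1}\mathbf R$ has span $1/(1-\omega)$, so $\sigma^2\le1/(4(1-\omega)^2)$. With $17$ levels and $\omega=0.7$, the factor $\det(\mathbf C)^{-2}$ in (1) exceeds $10^{16}$, whereas $\sigma^2<3$.

**Two merged pairs.** Take the levels $0,\ b,\ 1-b,\ 1$ with $0<b<t$. The sensor reports only whether the reward exceeds $1/2$. Then $\epsilon_0=bH$ and

$$N^*=\Theta\!\left(\frac{SAH^3}{(\epsilon-\epsilon_0)^2}\log\frac{SA}\delta\right).\tag{4}$$

Now choose $b=t(1-H^{-1/2})$. If either the mean rewards or the transitions are known, $O(SAH^3\epsilon^{-2}\log(SA/\delta))$ calls suffice. If neither is known, (4) equals $\Theta(SAH^4\epsilon^{-2}\log(SA/\delta))$. So the sample complexity is not the sum of the complexities of its two parts at the same accuracy.

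**One merged pair.** Take the levels $0,\ b,\ 1$ with $t/2\le b<t$, and the same sensor. The threshold is again $\epsilon_0=bH$, but now

$$N^*=\Theta\!\left(\frac{SAH^3}{\epsilon\,(\epsilon-\epsilon_0)}\log\frac{SA}\delta\right).\tag{5}$$

An analysis that adds a worst-case reward error to a worst-case planning error must allot at least $\epsilon_0$ to the former. It therefore cannot certify less than (4), even with minimax optimal components. Algorithm 1 improves on this by the factor $\epsilon/(\epsilon-\epsilon_0)$, which is unbounded.

## 5 Conclusions

We have determined the sample complexity of discounted RL with perturbed rewards, up to absolute constants, for every confusion matrix. It depends on which mean rewards the channel confuses and on where these means lie in the reward range.

Some gaps remain. For adaptive sampling, our bounds differ by the factor $\log(SA/\delta)$. For nonconvex models with very many components, they differ by the factor involving $\log J$. We have not treated undiscounted problems, and we have not optimized the constants or the running time.

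## Appendix A: Proofs

We write $Pf=\sum_kP_kf_k$. The affinity $\rho$ is continuous, jointly concave and multiplicative over product distributions. Hence $d$ is continuous, jointly convex and subadditive over products. We also have

$$\mathrm{TV}(P,Q)^2\le h(P,Q)\le d(P,Q)\le\chi^2(P\|Q).\tag{6}$$

The first inequality is Cauchy–Schwarz. The second follows by summing $P_k^{1-\alpha}Q_k^\alpha\le(1-2\alpha)P_k+2\alpha\sqrt{P_kQ_k}$. For the third, $e^{-u}\ge1-u$ gives $d\le \mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$.

We use Sion's minimax theorem in the following form. Infimum and maximum commute for a continuous convex–concave function on a product of convex sets, provided the set of the maximization is compact.

**Proof of Lemma 1.** The confusable pairs form a compact set, so $(x_0,y_0)$ exists. Choose $z\in\{0,1\}$ with $|z-x_0|\ge1/2$. Applying (2) to $(x_0,y_0)$ and $(z,z)$ gives $g_0t\ge H\eta/4$. Hence $g_0>0$ and $\theta\le2t\le1/5$.

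Property 1 follows from the definition and from $\ell'(x)=1/(1-\theta(x-x_0))$. Since $u\le-\log(1-u)\le u+u^2$ for $|u|\le1/2$,

$$x-t+\frac{g_0}4\ \le\ \ell(x)\ \le\ x-t+\frac{g_0}4+\theta(x-x_0)^2 .$$

The left inequality is property 2.

For property 3, first let $x\ge y$. The slack $g$ of $(x,y)$ satisfies $g\ge g_0$, and (2) gives $g\ge2\theta(x-x_0)^2$. Averaging these bounds yields

$$y=x-t+g\ge x-t+\frac{g_0}2+\theta(x-x_0)^2>\ell(x).$$

Applied to the pair $(x,x)$, this gives $x>\ell(x)$, which also settles the case $y>x$. ∎

To prove Lemma 2 we need a skewed form of the classical test between convex sets.

**Lemma 4.** *Let $\mathcal P,\mathcal Q$ be convex sets of distributions on $\mathcal Y$ with $d(P,Q)\ge\tau>0$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. There is an event $E\subseteq\mathcal Y^n$ with $P^n(E^c)\le e^{-\alpha n\tau/2}$ for all $P\in\mathcal P$ and $Q^n(E)\le e^{-n\tau/2}$ for all $Q\in\mathcal Q$.*

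**Proof of Lemma 4.** The claim is trivial if either set is empty. By continuity we may replace both sets by their closures. For $\phi\in\mathbb R^{\mathcal Y}$, let

$$\Phi(\phi;P,Q)=(1-\alpha)Pe^{-\alpha\phi}+\alpha Qe^{(1-\alpha)\phi}.$$

This is convex in $\phi$ and affine in $(P,Q)$. Minimizing coordinate by coordinate gives $\inf_\phi\Phi=\rho(P,Q)\le1-\alpha\tau<e^{-\alpha\tau}$. By the minimax theorem, a single $\phi$ satisfies $\Phi\le e^{-\alpha\tau}$ on $\mathcal P\times\mathcal Q$.

Put $a=\max_{\mathcal P}Pe^{-\alpha\phi}$ and $b=\max_{\mathcal Q}Qe^{(1-\alpha)\phi}$. Then $a^{1-\alpha}b^\alpha\le(1-\alpha)a+\alpha b\le e^{-\alpha\tau}$. Adding a constant to $\phi$ leaves $a^{1-\alpha}b^\alpha$ unchanged, so we may arrange that $a=b\le e^{-\alpha\tau}$.

Let $E$ be the event that the sum of $\phi$ over the readings is at least $n\tau/2$. Markov's inequality gives

$$P^n(E^c)\le e^{\alpha n\tau/2}a^n\le e^{-\alpha n\tau/2},\qquad Q^n(E)\le e^{-(1-\alpha)n\tau/2}b^n\le e^{-n\tau/2}.\qquad∎$$

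**Proof of Lemma 2.** Extend $\ell$ continuously to $\mathbb R$ with slope $1$ outside $[0,1]$. Fix an ordered pair $\mathcal G,\mathcal G'$ of the $J$ convex sets that make up $\mathcal F$, possibly equal. Define

$$D(u,w)=\inf\{d(P,Q):(x,P)\in\mathcal G,\ (y,Q)\in\mathcal G',\ x\ge u,\ y\le w\},$$

with $\inf\emptyset=\infty$. This function is convex, nondecreasing in $u$ and nonincreasing in $w$. By property 3 of Lemma 1,

$$D(u,\ell(u))\ge\eta\quad\text{for all }u.\tag{7}$$

*Step 1: the staircase.* Let $Z$ be the set of $(x,y)$ for which some $(x,P)\in\mathcal G$ and $(y,Q)\in\mathcal G'$ satisfy $d(P,Q)\le\eta/2$. This set is compact. Put $u_0=0$. As long as $Z$ has a point with $x\ge u_j$, define $u_{j+1}$ by

$$\ell(u_{j+1})=\min\{y:(x,y)\in Z,\ x\ge u_j\}.$$

On $Z$, the function $y-\ell(x)$ is positive, so it is bounded below by a positive constant. Thus $\ell(u_j)$ increases by at least that constant at each step. Since $x\le 1$ on $Z$, the process stops at some $u_m$. Set $u_{m+1}=\ell(u_{m+1})=\infty$. By construction,

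$$D(u_{p-1},\ell(u_p))\le\eta/2\qquad(1\le p\le m).\tag{8}$$

For $0\le j\le k\le m$, define the convex sets

$$\mathcal P_k=\{P:(x,P)\in\mathcal G\text{ for some }x\ge u_k\},\qquad \mathcal Q_j=\{Q:(y,Q)\in\mathcal G'\text{ for some }y<\ell(u_{j+1})\}.$$

*Step 2: the separation grows linearly.* We claim that

$$d(P,Q)\ge\frac{\eta}{10}(k-j+1)\qquad(P\in\mathcal P_k,\ Q\in\mathcal Q_j).\tag{9}$$

The definition of $u_{j+1}$ gives $d(P,Q)>\eta/2$, which suffices when $k-j\le1$.

Otherwise put $i=j+1<k$, so that $d(P,Q)\ge D(u_k,\ell(u_i))$. Choose $p\in\{i+1,\dots,k\}$ with the shortest step $u_p-u_{p-1}$.

Write $u_p=(1-\lambda)u_{p-1}+\lambda u_k$. The choice of $p$ gives $1/\lambda\ge k-p+1$. By (7), (8) and convexity,

$$\eta\le D(u_p,\ell(u_p))\le\frac\eta2+\lambda D(u_k,\ell(u_p)).$$

Hence $D(u_k,\ell(u_p))\ge\frac\eta2(k-p+1)$.

Next write $\ell(u_{p-1})=(1-\lambda')\ell(u_p)+\lambda'\ell(u_i)$. Any two slopes of $\ell$ are within a factor $2$ of each other, so $1/\lambda'\ge(p-i)/2$. As before,

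$$\eta\le D(u_{p-1},\ell(u_{p-1}))\le\frac\eta2+\lambda'D(u_{p-1},\ell(u_i)).$$

Hence $D(u_{p-1},\ell(u_i))\ge\frac\eta4(p-i)$.

By monotonicity, $D(u_k,\ell(u_i))$ is at least the larger of these two bounds. Since $\max\{a/2,b/4\}\ge(a+b)/6$, it is at least $\frac\eta6(k-j)$. As $k-j\ge2$, this proves (9).

*Step 3: the estimator for one pair of sets.* Let $E_{kj}$ be the event that Lemma 4 provides for (9). Say that $k$ *passes* if $E_{kj}$ occurs for all $j\le k$. Let $\hat r_{\mathcal G\mathcal G'}=\ell(u_{k+1})$ for the largest passing $k$, or $-\infty$ if none passes. We use the bound $\min\{1,\sum_{q\ge1}z^q\}\le2z$ for $z\in[0,1)$.

Let $(x,P)\in\mathcal G$, and take $k$ with $u_k\le x<u_{k+1}$. If $k$ passes, then $\hat r_{\mathcal G\mathcal G'}>\ell(x)$. Therefore

$$P^n\big(\hat r_{\mathcal G\mathcal G'}<\ell(x)\big)\le\min\Big\{1,\sum_{j\le k}P^n(E_{kj}^c)\Big\}\le2e^{-\alpha n\eta/20}.$$

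Let $(y,Q)\in\mathcal G'$, and take the least $j\ge0$ with $y<\ell(u_{j+1})$. If $\hat r_{\mathcal G\mathcal G'}>y$, then some $k\ge j$ passes, so $E_{kj}$ occurs. Therefore

$$Q^n\big(\hat r_{\mathcal G\mathcal G'}>y\big)\le\min\Big\{1,\sum_{k\ge j}Q^n(E_{kj})\Big\}\le2e^{-n\eta/20}.$$

*Step 4: combining the sets.* Let $\hat r$ be $\max_{\mathcal G}\min_{\mathcal G'}\hat r_{\mathcal G\mathcal G'}$, clipped to $[0,1]$. Suppose that $(x,P)$ lies in the set $\mathcal G_0$. Before clipping, the estimate lies between $\min_{\mathcal G'}\hat r_{\mathcal G_0\mathcal G'}$ and $\max_{\mathcal G}\hat r_{\mathcal G\mathcal G_0}$. Union bounds over the $J$ sets give both claims. Clipping preserves them because $x\ge0$ and $\ell(x)<x\le1$. ∎

The proof of Lemma 3 uses the following concentration bound for a fixed vector.

**Lemma 5.** *Let $\hat K$ be the empirical law of $n$ samples from $K$. Let $v$ be fixed with $\theta\,\mathrm{span}(v)\le1$, and put $\xi=28L/(n\theta)$. With probability at least $1-2e^{-L}$,*

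$$\mathrm{Ent}_\theta(K,v)-\xi\ \le\ \mathrm{Ent}_{\theta/2}(\hat K,v)\ \le\ Kv+\xi .$$

**Proof of Lemma 5.** Let $c=\mathrm{Ent}_{\theta/2}(K,v)$ and $X=e^{-\theta(v-c)/2}$. Then $KX=1$ and $e^{-1/2}\le X\le e^{1/2}$. Let $\varsigma^2\le1$ be the variance of $X$ under $K$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$|\hat KX-1|\le\sqrt{\frac{2\varsigma^2L}{n}}+\frac Ln\le\frac{\varsigma^2}{12}+\frac{7L}n .$$

Since $|\log u|\le2|u-1|$ for $u\ge1/2$, on this event

$$\big|\mathrm{Ent}_{\theta/2}(\hat K,v)-c\big|=\frac2\theta|\log\hat KX|\le\frac{\varsigma^2}{3\theta}+\xi .$$

We also have $\log u\le u-1-(u-1)^2/6$ for $0<u\le e^{1/2}$, and $\log(1+\varsigma^2)\ge\varsigma^2/2$. Hence

$$Kv=c-\frac2\theta K\log X\ge c+\frac{\varsigma^2}{3\theta},\qquad \mathrm{Ent}_\theta(K,v)=c-\frac{\log(1+\varsigma^2)}\theta\le c-\frac{\varsigma^2}{3\theta}.$$

The last two displays give the claim. ∎

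**Proof of Lemma 3.** Let $\xi=28L/(n\theta)$.

*Step 1: $\hat v\ge\ell(v^*)-H\xi$.* Put $w=\ell(v^*)$, so that $\theta\,\mathrm{span}(w)\le1/4$. Fix $s$ and let $a=\pi^*(s)$. Apply the affine function $e^{-\theta\ell}$ to the Bellman equation $v^*(s)=(1-\gamma)r(s,a)+\gamma K_{sa}v^*$. By the weighted AM–GM inequality,

$$e^{-\theta w(s)}=(1-\gamma)e^{-\theta\ell(r(s,a))}+\gamma K_{sa}e^{-\theta w}\ge e^{-\theta(1-\gamma)\ell(r(s,a))}\big(K_{sa}e^{-\theta w}\big)^\gamma .$$

Taking logarithms and using the assumption on $\hat r$, we get

$$w(s)\le(1-\gamma)\hat r(s,a)+\gamma\,\mathrm{Ent}_\theta(K_{sa},w).$$

By Lemma 5, with probability at least $1-2Se^{-L}$, we have $w(s)\le\max_a\hat B_{sa}w+\xi$ for all $s$. On this event, the operator in Step 4 of Algorithm 1 does not decrease the vector $w-H\xi$. Iterating the operator gives $\hat v\ge w-H\xi$.

*Step 2: $v^{\hat\pi}\ge\hat v-H\xi$.* This step adapts the absorbing-state and monotone residual arguments credited in Section 1.1. Let $B_{sa}v=(1-\gamma)\hat r(s,a)+\gamma K_{sa}v$. Fix $(s,a)$ and consider the event

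$$\mathcal E_{sa}=\{\hat\pi(s)=a\ \text{ and }\ \hat v(s)>B_{sa}\hat v+\xi\}.$$

For $u\in[0,1]$, let $v_u\in[0,1]^S$ be the unique solution of

$$v_u(s)=u,\qquad v_u(s')=\max_{a'}\hat B_{s'a'}v_u\quad(s'\ne s).$$

This family does not depend on the transition samples at $s$, and $v_{\hat v(s)}=\hat v$. Let $u\le u'$. The monotone contraction that defines $v_{u'}$ does not decrease $v_u$ and does not increase $v_u+(u'-u)$. Hence $v_u\le v_{u'}\le v_u+(u'-u)$. It follows that

$$F(u)=u-B_{sa}v_u\qquad\text{and}\qquad\hat F(u)=u-\hat B_{sa}v_u$$

are continuous and strictly increasing. Also $F(0)\le0$.

Condition on the samples at all states other than $s$, which fixes $F$. On $\mathcal E_{sa}$ we have $\hat F(\hat v(s))=0$ and $F(\hat v(s))>\xi$. If $F(1)\le\xi$, the event is impossible.

Otherwise, let $u^\circ$ be the solution of $F(u^\circ)=\xi$. On $\mathcal E_{sa}$ we have $u^\circ<\hat v(s)$, and so $\hat F(u^\circ)<0$. This means that

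$$\hat B_{sa}v_{u^\circ}>u^\circ=B_{sa}v_{u^\circ}+\xi .$$

The vector $v_{u^\circ}$ is fixed by the conditioning, so Lemma 5 gives $\Pr(\mathcal E_{sa})\le2e^{-L}$.

If no $\mathcal E_{sa}$ occurs, then $\hat r\le r$ yields

$$\hat v(s)\le(1-\gamma)r(s,\hat\pi(s))+\gamma K_{s\hat\pi(s)}\hat v+\xi\quad\text{for all }s.$$

Iterating gives $\hat v\le v^{\hat\pi}+H\xi$. The two steps and a union bound prove the lemma. ∎

**Proof of Theorem 1.** Let $\Lambda=\alpha^{-1}\log(SJ/\delta)$, so that $n\eta\ge900\Lambda$. We have $\Lambda\ge\max\{2\log(SJ/\delta),\log A\}$ and $S/\delta\ge8$. Hence

$$\log(8SAJ/\delta)\le2\Lambda,\qquad \log(8SJ/\delta)\le2\alpha\Lambda .$$

By Lemma 2, the assumptions of Lemma 3 fail with probability at most

$$2SAJe^{-45\Lambda}+2SJe^{-45\alpha\Lambda}\le\delta/2 .$$

The second batch of samples is independent of $\hat r$, so we may apply Lemma 3 conditionally, with $L=\log(8SA/\delta)\le2\Lambda$. Its conclusion fails with probability at most $\delta/2$. Moreover,

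$$\frac{56HL}{n\theta}=\frac{112\,g_0L}{n\eta}\le\frac{224}{900}g_0\le\frac{g_0}4 .$$

By property 2 of Lemma 1, $v^{\hat\pi}\ge v^*-t$.

For the bound on $N^*$, take $\eta=\eta^*/2$ and use

$$\tfrac23\log(SA/\delta)\le\alpha^{-1}\log(S/\delta)=\max\{2\log(S/\delta),\log A\}\le2\log(SA/\delta).\qquad∎\tag{10}$$

The lower bound rests on a two-state MDP that turns any failure of Definition 2 into a loss of more than $t$.

**Lemma 6.** *Suppose that $\eta>0$ is not safe. Then there are $\eta$-confusable pairs $(x_1,y_1),(x_2,y_2)$ and distributions $\mu,\nu$ on $\{1,2\}$ with $\chi^2(\mu\|\nu)\le25H\eta$, such that the numbers*

$$G_i=x_i-y_i+\tfrac12(\mu-\nu)\cdot x,\qquad x=(x_1,x_2),$$

*are nonnegative and satisfy $\nu_1G_1+\nu_2G_2>t$.*

**Proof of Lemma 6.** If some confusable pair has negative slack, use it twice and take $\mu=\nu$ uniform.

Otherwise, two pairs have slacks $g_1,g_2\in[0,t]$ with

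$$g_1g_2<H\eta\Delta^2,\qquad\Delta=|x_1-x_2|.\tag{11}$$

If some $g_i$ is zero, increase it slightly. Then $g_i\in(0,t]$ is an upper bound on the $i$th slack, and (11) still holds.

We may also assume that $\Delta\ge5\max\{g_1,g_2\}$. Indeed, suppose that $\Delta<5g_2$, say. Then $\Delta^2/g_2<25t\le1/(4t)$. Replace the second pair by $(z,z)$, where $z\in\{0,1\}$ and $|z-x_1|\ge1/2$, and replace $g_2$ by $t$. The ratio $\Delta^2/g_2$ is now at least $1/(4t)$, so (11) persists. Also $\Delta\ge1/2\ge5t$.

Label the pairs so that $x_1>x_2$, and set

$$\nu=\frac{(g_2,\,g_1)}{g_1+g_2},\qquad \zeta=\frac{5g_1g_2}{(g_1+g_2)\Delta},\qquad\mu=\nu+(\zeta,-\zeta).$$

Since $\Delta\ge5g_2$, we have $\zeta\le\nu_2$, so $\mu$ is a distribution. By (11),

$$\chi^2(\mu\|\nu)=\frac{\zeta^2}{\nu_1\nu_2}=\frac{25g_1g_2}{\Delta^2}<25H\eta .$$

Finally, $G_i=x_i-y_i+\zeta\Delta/2\ge0$, and

$$\nu_1G_1+\nu_2G_2\ge t-\frac{2g_1g_2}{g_1+g_2}+\frac{5g_1g_2}{2(g_1+g_2)}>t.\qquad∎$$

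**Proof of Theorem 2.** Recall that $\eta^*\le t^2/H\le1/200$. Fix $\eta\in(\eta^*,1/100]$. It suffices to prove the bounds with $\eta$ in place of $\eta^*$ and then let $\eta\downarrow\eta^*$.

*The two-state block.* Take the objects of Lemma 6, and let $P_i,Q_i$ witness that $(x_i,y_i)$ is confusable. Put $\lambda=(1-\gamma)/\gamma\le1$. In state $i\in\{1,2\}$ there are two kinds of action.

- A *good* action has mean reward $x_i$ and readings from $P_i$. With probability $\lambda$ it draws the next state from $\mu$, and otherwise it stays at $i$.
- A *bad* action behaves in the same way, with $y_i$, $Q_i$ and $\nu$ instead.

Readings and next states are independent. By subadditivity, convexity and (6), the laws of one good and one bad sample in the same state satisfy

$$d(\text{good},\text{bad})\le\eta+\lambda\cdot25H\eta\le51\eta.\tag{12}$$

Solving the Bellman equations shows that always playing good has normalized value $\frac12(x_i+\mu\cdot x)$ in state $i$. Always playing bad has value $\frac12(y_i+\nu\cdot y)$, where $y=(y_1,y_2)$. The $\nu$-average of the difference is $\nu_1G_1+\nu_2G_2>t$. So if both states have a good action, a policy that is bad in both is not $\epsilon$-optimal.

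Form an MDP from $U=\lfloor S/2\rfloor\ge S/3$ disjoint blocks. If a state is left over, make it absorbing with a fixed admissible reward.

*Part (a).* Let $z=\delta/S\le1/200$, and suppose that the learner makes $m\le\log(1/z)/(4080\,\alpha\eta)$ calls per pair. Let $\rho_0$ be the affinity between one good and one bad sample in a given state. By (12), and since $51\alpha\eta\le1/2$,

$$\rho_0^m\ge(1-51\alpha\eta)^m\ge e^{-102\alpha\eta m}\ge z^{1/40}.$$

In each state of each block, independently choose one action to be good and let the rest be bad. Choose it uniformly from the first two actions if $\alpha=1/2$, and uniformly from all actions otherwise. Let $\bar e$ be the Bayes error of guessing the good action from the data of that state. We claim that $\bar e\ge\frac14z^{1/10}$.

If $\alpha=1/2$, the two hypotheses have affinity $\rho_0^{2m}$. The inequality $\sum_k\min\{P_k,Q_k\}\ge\frac12(\sum_k\sqrt{P_kQ_k})^2$ gives $\bar e\ge\frac14\rho_0^{4m}\ge\frac14z^{1/10}$.

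If $\alpha<1/2$, then $A^{-\alpha}=z$. Let $\mathbb P_a$ be the law of the data of the state when $a$ is good, and $\mathbb P_0$ the law when all actions are bad. Let $E_a$ be the event that the Bayes rule guesses $a$. Hölder's inequality, applied on $E_a$ and on its complement, gives

$$\rho_0^m=\rho(\mathbb P_a,\mathbb P_0)\le\mathbb P_0(E_a)^\alpha+\mathbb P_a(E_a^c)^{1-\alpha}\le\mathbb P_0(E_a)^\alpha+\mathbb P_a(E_a^c)^{1/2}.$$

Averaging over $a$ and using concavity, we get $z^{1/40}\le z+\sqrt{\bar e}$. Hence $\bar e\ge\frac14z^{1/20}\ge\frac14z^{1/10}$, which proves the claim.

Since $200^{2/5}>8$, the claim implies $\bar e\ge2\sqrt z$.

Let $e_s$ be one minus the largest posterior probability of an action being good in state $s$. The variables $e_s$ are independent, and each has mean at least $2\sqrt z$. Given all the data and the learner's randomness, the good actions of different states are independent, and the learner's action at $s$ is bad with probability at least $e_s$. Hence the probability that no block receives two bad actions is at most

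$$\mathbb E\prod_{\text{blocks }\{s,s'\}}(1-e_se_{s'})\le(1-4z)^U\le e^{-4\delta/3}<1-\delta .$$

The learner therefore fails with probability more than $\delta$ on some admissible MDP. Together with (10), this proves (a).

*Part (b).* Let $\mathcal M_0$ be the MDP in which all actions are bad. Suppose that the learner makes $N\le10^{-6}SA/\eta$ calls in expectation on $\mathcal M_0$. Independently of the run, mark a uniformly random block and a uniformly random action in each of its two states.

The returned policy avoids both marked actions with probability $(1-1/A)^2\ge1/4$. The marked actions together receive at most $N/(UA)$ calls in expectation. By Markov's inequality, they receive more than $k=\lfloor8N/(UA)\rfloor$ calls with probability at most $1/8$. So for some fixed marking, with probability at least $1/8$ the learner calls the marked actions at most $k$ times and returns a policy that avoids both.

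Draw an infinite sequence of samples for each pair in advance. The event just described depends on the two marked sequences only through their first $k$ entries. Now make the two marked actions good. By (6), (12) and subadditivity, the probability of the event changes by at most

$$\sqrt{102k\eta}\le\sqrt{102\cdot24\cdot10^{-6}}<1/16 .$$

On the modified MDP the learner fails with probability at least $1/16>\delta$. This proves (b).

*Randomized and time-dependent policies.* Given a Markov policy $\pi=(\pi_j)_{j\ge0}$, let $\bar\pi(s)$ be an action that maximizes

$$w_s(a)=(1-\gamma)\sum_{j\ge0}(2\gamma-1)^j\pi_j(a\mid s).$$

These weights sum to $1/2$ over $a$.

Consider a block with one good action per state. Relative to the value of always playing good, a bad action in state $i$ has Bellman gap $(1-\gamma)G_i\ge0$. Thus always playing good is optimal, and the loss of $\pi$ is the expected discounted sum of these gaps. Counting only the steps before the state is first redrawn, and using $\gamma(1-\lambda)=2\gamma-1$, we get

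$$v^*(i)-v^\pi(i)\ge G_i\sum_{a\text{ bad}}w_i(a).$$

If $\bar\pi(i)$ is bad, the sum is at least $1/4$. So if $\bar\pi$ is bad in both states, then $\pi$ loses at least $\frac14\max_iG_i>t/4$ in one of them. The proofs of (a) and (b), applied to $\bar\pi$, bound the probability of exactly this event from below. ∎

**Proof of Corollary 1.** Delete any zero columns of $\mathbf C$.

*Upper bound.* Let $f$ attain $\sigma^2$. Every $(x,P)\in\mathcal F_{\mathbf C}$ satisfies $Pf=x$ and $P(f-\frac12)^2\le\sigma^2+\frac14$. For an $\eta$-confusable pair, Cauchy–Schwarz and (6) give

$$x-y=\sum_k(P_k-Q_k)(f_k-\tfrac12)\le\sqrt{h(P,Q)}\,\sqrt{2(P+Q)(f-\tfrac12)^2}\le\sqrt{(4\sigma^2+1)\eta}.$$

By (3), $\eta^*\ge t^2/(8(H+\sigma^2))$. Now apply Theorem 1.

*Lower bound.* By the minimax theorem, some distribution $q^\circ$ on the levels satisfies $\sum_iq_i^\circ\,\mathrm{Var}_{\mathbf C_i}(f)\ge\sigma^2$ for every solution of $\mathbf Cf=\mathbf R$. Let $q$ be the average of $q^\circ$ and the uniform distribution. Put $Q=q^\top\mathbf C$ and $y=q^\top\mathbf R$.

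Let $f$ now minimize $\sum_kQ_k(f_k-y)^2$ subject to $\mathbf Cf=\mathbf R$, and call the minimum $\tau^2$. The law of total variance gives $\tau^2\ge\sigma^2/2+\mathrm{Var}_q(\mathbf R)>0$.

By Lagrange multipliers, there is a vector $z$ with $(z^\top\mathbf C)_k=Q_k(f_k-y)$ for all $k$. Summing over $k$ gives $\sum_iz_i=0$. Multiplying by $f_k$ and summing gives $z^\top\mathbf R=\tau^2$.

All entries of $q$ are positive. So $p=q+2tz/\tau^2$ is a distribution whenever $t\le t_0$, for some $t_0>0$ depending only on $\mathbf C$ and $\mathbf R$. We have $p^\top\mathbf R=y+2t$ and $\chi^2(p^\top\mathbf C\,\|\,Q)=4t^2/\tau^2$. By (6), a pair with negative slack is therefore $4t^2/\tau^2$-confusable. Hence $1/\eta^*\ge\max\{H,\sigma^2/8\}/t^2$, and Theorem 2 applies.

*The determinant.* Let $f=\mathbf C^{-1}\mathbf R$. By Cramer's rule, $f_k\det(\mathbf C)$ is the determinant of $\mathbf C$ with column $k$ replaced by $\mathbf R$. This expression is affine in each row of $\mathbf C$. Its largest absolute value over stochastic matrices is thus attained at a matrix with a single $1$ in each row.

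For such a matrix, the expression vanishes unless every column other than $k$ contains a $1$. In that case, either one row $i$ has its $1$ in column $k$ and the value is $\pm R_i$, or two rows $i,j$ share a column and the value is $\pm(R_i-R_j)$. Hence $|f_k|\le1/|\det(\mathbf C)|$ for all $k$, and so $\sigma^2\le\det(\mathbf C)^{-2}$. ∎

**Proof of Corollary 2.** By Theorems 1 and 2, $N^*$ is finite exactly when $\eta^*>0$. By compactness, $W(\eta)\to W(0)$ as $\eta\to0$. So if $t>W(0)$, then (3) shows that all small $\eta$ are safe. Conversely, if $\eta$ is safe, then Lemma 1 gives $t-W(0)\ge t-W(\eta)=g_0>0$.

For $\mathcal F_{\mathbf C}$, linear programming duality gives

$$W(0)=\max_{p,q}\ \inf_f\ (p-q)^\top(\mathbf R-\mathbf Cf)=\min_f\mathrm{span}(\mathbf R-\mathbf Cf),$$

where $p$ and $q$ range over distributions on the levels. ∎

**Proof of Corollary 3.** Here $J=M$. Let $P$ and $Q$ be permitted rows for distinct levels $i$ and $k$. Then $(P_i-Q_i)+(Q_k-P_k)\ge2\kappa$, so $d(P,Q)\ge\kappa^2$ by (6). Thus $W(\eta)=0$ for $\eta<\kappa^2$, and (3) gives $\eta^*\ge\min\{\kappa^2,t^2/H\}$.

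Conversely, let the levels $0$ and $1$ each be reported correctly with probability $(1+\kappa)/2$ and be swapped otherwise. The two rows have $\chi^2$-divergence $4\kappa^2/(1-\kappa^2)\le6\kappa^2$, and the pair $(1,0)$ has negative slack. Hence $\eta^*\le\min\{6\kappa^2,t^2/H\}$. Theorems 1 and 2 complete the proof. ∎

## Appendix B: Calculations for the Examples

In both examples, $p$ and $q$ denote the probability of the high reading under $P$ and $Q$, and $u=t-b$.

**Two merged pairs.** The means compatible with $p$ form the interval $[(1-b)p,\ (1-b)p+b]$. Hence $W(0)=b$, and (6) gives $W(\eta)\le b+\sqrt\eta$. The pairs $(b,0)$ and $(1,1-b)$ are confusable for every $\eta$ and have slack $u$. By (3) and (2),

$$\frac{u^2}{4H}\le\eta^*\le\frac{u^2}{H(1-b)^2},$$

which proves (4).

Suppose that the transitions are known. By Hoeffding's inequality, $O(u^{-2}\log(SA/\delta))$ readings per pair estimate every $p$ within $u/2$ with probability at least $1-\delta$. The estimate $(1-b)\hat p+b/2$ is then within $t/2$ of each mean reward, so an optimal policy for these estimates is $\epsilon$-optimal. For $u=t/\sqrt H$, this uses $O(SAH^3\epsilon^{-2}\log(SA/\delta))$ calls.

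If instead the mean rewards are known, the learner can simulate unperturbed binary rewards with those means. Corollary 1 with $\mathbf C=\mathbf I$ then gives the same bound.

**One merged pair.** The means compatible with $p$ form the interval $[p,\ p+b(1-p)]$, so $W(0)=b$. Applying (2) to $(b,0)$ and $(1,1)$ gives $\eta^*\le ut/(H(1-b)^2)$.

We now show that $\eta=ub/(4H)$ is safe. Let $(x,y)$ be $\eta$-confusable. Write $x=p+b(1-p)-c$ with $c\ge0$, and note that $y\ge q$. By (6), $|\sqrt p-\sqrt q|\le\sqrt\eta$. Hence

$$p-q\le2\sqrt{p\eta}\le\frac{bp}2+\frac{2\eta}b\le\frac{bp+u}2 .$$

Since $|x-b|\le p+c$, the slack satisfies

$$t-x+y\ge u+bp+c-(p-q)\ge\frac{u+bp}2+c\ge\frac{u+b|x-b|}2 .$$

The product of the slacks of any two confusable pairs is therefore at least

$$\frac{ub}4\big(|x-b|+|x'-b|\big)\ge H\eta\,|x-x'|\ge H\eta\,(x-x')^2 .$$

So $\eta$ is safe. As $b\ge t/2$, we conclude that $\eta^*=\Theta(ut/H)$, which proves (5). ∎
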